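\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remarks}[theo]{Remarks}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\pf}{\noindent\textsc{Proof}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\Large\bf Limit Laws for Maxima of Perturbed Chi-Square Triangular Arrays}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: A perturbed chi-square risk is the squared length of a multiple of a random vector plus independent Gaussian noise. Suppose that the unperturbed squared length has a fixed continuous distribution in the Gumbel max-domain of attraction, with infinite upper endpoint, and let the perturbation depend arbitrarily on the sample size. We find all limit laws with non-degenerate margins for the joint maxima of the unperturbed and the perturbed risk. They are the H\"usler--Reiss laws, with the second component possibly censored from below, and the products of a Gumbel law with a two-component extreme value law. Each of them occurs, and any other law can be approached only along sample sizes of logarithmic density zero. With two perturbed risks there is no such parametric list: one distribution, which has the scaling function of the chi-square law, produces every bivariate max-stable law with Gumbel margins.

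\section{Introduction}

Let $\vk X$ be a random vector in $\R^m$, $m\ge2$, and let $\vk N=(N_1,\ldots,N_m)$ be an independent standard Gaussian vector. Given constants $\rho_n\ne0$ and $\sigma_n>0$, consider the bivariate perturbed chi-square risk
\begin{equation}\label{model}
\zeta_1=|\vk X|^2,\qquad \zeta_2^{(n)}=|\rho_n\vk X+\sigma_n\vk N|^2,
\end{equation}
and the componentwise maxima of $n$ independent copies of it. In the classical case $\vk X$ is standard Gaussian and $\sigma_n^2=1-\rho_n^2$. Hashorva, Kabluchko and W\"ubker \cite{HKW} proved that if $4(1-\rho_n)\ln n\to\lambda<\infty$, then the normalised maxima converge to the H\"usler--Reiss distribution of \cite{BR,HR},
\begin{equation}\label{HR}
H_\lambda(x,y)=\exp\Bigl(-\E\max\bigl(e^{-x},e^{\sqrt\lambda N_1-\lambda/2-y}\bigr)\Bigr).
\end{equation}
We write $\Lambda(x)=\exp(-e^{-x})$ and $H_\infty(x,y)=\Lambda(x)\Lambda(y)$.

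D\k{e}bicki, Hashorva and Ji \cite{DHJ} showed that the conditional limit behind this result does not need a Gaussian $\vk X$. Their Theorem 2.3 applies whenever the distribution function $G$ of $\zeta_1$ is continuous and in the Gumbel max-domain of attraction, that is,
\begin{equation}\label{mda}
\lim_{v\to\infty}\frac{1-G(v+x/w(v))}{1-G(v)}=e^{-x},\qquad x\in\R,
\end{equation}
for a positive scaling function $w$. The corresponding result for maxima is due to Hashorva, Nadarajah and Pog\'any \cite{HNP}, and it is derived from the conditional limit in Section 4 of \cite{DHJ}. In the form given there it has three further assumptions: $w$ tends to $1/2$, a H\"usler--Reiss condition holds, and the maxima of the perturbed component are already known to have a Gumbel limit.

In this paper we determine what remains true when all three assumptions are removed. The H\"usler--Reiss laws are then no longer the only limits, because a large perturbed risk can originate from several distant ranges of $\zeta_1$, each leaving its own factor in the limit. Our main result is that, however irregular the fixed $G$ in \eqref{mda} is and however $\rho_n,\sigma_n$ are tuned, \emph{at most two} factors appear in the limit of the perturbed maximum along the full sequence. This gives a complete list of bivariate limits, all of which are attained for Weibull or log-Weibull $G$. The restriction is not a local one, since it fails along sparse subsequences.

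Two further examples show where the H\"usler--Reiss theory stops. For a $G$ of log-normal type, the conditional limit of \cite{DHJ} can be exactly the classical one while the maxima are asymptotically independent. Also, Gumbel margins force a H\"usler--Reiss limit when there is one perturbed risk, but with two perturbed risks they allow every bivariate max-stable law, even if $w\equiv1/2$.

Non-classical limits are familiar for arrays that are built from several populations; see \cite{CZ,PM} for univariate models and \cite{EKS} for Gaussian vectors with unequal correlations. There the components are put into the model, whereas here the bound on their number is the conclusion. Convexity conditions under which independent sums stay in the Gumbel domain are given in \cite{BKR,AHLT}. Our classification assumes neither convexity nor regular variation.

The paper is organized as follows. Section 2 states the main results. Section 3 explains the bound of two factors and treats sparse subsequences, and Section 4 applies the results to the H\"usler--Reiss condition. The proofs are in Section 5, except for two lemmas proved in the Appendix.

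\section{Model Description and Main Results}

Following \cite{DHJ}, a perturbed chi-square array with $k$ perturbed risks is given by
\begin{equation}\label{modelk}
\zeta_1=|\vk X|^2,\qquad \zeta_{j+1}^{(n)}=|\rho_{j,n}\vk X+\vk W_{j,n}|^2,\quad 1\le j\le k.
\end{equation}
Here $\rho_{j,n}\neq0$, and the $m\times k$ matrix with columns $\vk W_{j,n}$ is independent of $\vk X$. Its rows are i.i.d.\ centered Gaussian vectors whose components have positive variances. For $k=1$ this is \eqref{model}. We always impose the following condition.

\medskip\noindent{\bf Assumption A}: The distribution function $G$ of $\zeta_1$ does not depend on $n$, is continuous, has infinite upper endpoint and satisfies \eqref{mda}.
\medskip

Let $M_{n,1},\ldots,M_{n,k+1}$ be the componentwise maxima of $n$ independent copies of \eqref{modelk}, and let $v_n$ solve $1-G(v_n)=1/n$. A distribution function $H$ \emph{with non-degenerate margins} is called a \emph{limit along} an infinite set $\cN\subset\N$ if $((M_{n,j}-b_{n,j})/a_{n,j})_j$ converges in distribution to $H$ as $n\to\infty$ in $\cN$, for some $a_{n,j}>0$ and $b_{n,j}\in\R$. Two laws are of the same \emph{type} if they differ by increasing affine changes of the individual coordinates. Define
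\begin{align}
H_{\lambda,c}(x,y)&=H_\lambda(x,y)\,\vk 1(y\ge c), && \lambda\in[0,\infty],\ c\in[-\infty,\infty),\label{famI}\\
T_{\theta,c}(x,y)&=\Lambda(x)\,\Lambda(y)\,\Lambda\bigl((y-c)/\theta\bigr), && \theta\in(0,1),\ c\in\R.\label{famII}
\end{align}
Thus $H_{\lambda,c}$ is the law of $(\xi_1,\max(\xi_2,c))$ when $(\xi_1,\xi_2)$ has law $H_\lambda$. The second margin of $T_{\theta,c}$ is the two-component extreme value distribution used in hydrology \cite{RFV}.

\begin{theo}\label{T1}
Let $k=1$, let Assumption A hold, and let $\rho_n\ne0$, $\sigma_n>0$ be arbitrary. If a limit along $\cN$ is not of one of the types \eqref{famI}, \eqref{famII}, then
\begin{equation}\label{dens}
\lim_{x\to\infty}\frac1{\ln x}\sum_{n\in\cN,\ n\le x}\frac1n=0.
\end{equation}
In particular, every limit along $\N$ is of type \eqref{famI} or \eqref{famII}.
\end{theo}

The next result shows that no law can be removed from this list.

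\begin{theo}\label{T2}
Let $k=1$.

i) Let $\theta\in(0,1)$ and $1-G(v)=\exp(-v^{\theta/(1+\theta)})$. For every $c\in\R$ there are $\rho_n,\sigma_n$ for which $T_{\theta,c}$ is a limit along $\N$.

ii) Let $\kappa>0$, $\beta>1$ and
\begin{equation}\label{logW}
1-G(v)=\exp\Bigl(-\frac\kappa2\bigl(\ln(1+\sqrt v)\bigr)^\beta\Bigr).
\end{equation}
Put $\lambda=0$, $\kappa$ or $\infty$ according as $\beta<2$, $\beta=2$ or $\beta>2$. For every $c\in[-\infty,\infty)$ there are $\rho_n,\sigma_n$ for which $H_{\lambda,c}$ is a limit along $\N$.
\end{theo}

The proof of Theorem \ref{T1} also identifies the role of the marginal assumption in \cite{HNP,DHJ}.

\begin{cor}\label{C1}
Let $k=1$ and let Assumption A hold. A limit along any infinite set is of the type of $H_\lambda$ for some $\lambda\in[0,\infty]$ if and only if its second margin is of Gumbel type.
\end{cor}

Nothing of this kind holds for two perturbed risks.

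\begin{theo}\label{T3}
Let $k=2$. There is a distribution function $G$ satisfying Assumption A with $w\equiv1/2$ that has the following property. For every bivariate max-stable distribution function $H$ with margins $\Lambda$, the parameters in \eqref{modelk} can be chosen so that, for all $x,y_1,y_2\in\R$,
$$
\lim_{n\to\infty}\pk{M_{n,1}\le v_n+2x,\ M_{n,2}\le v_n+2y_1,\ M_{n,3}\le v_n+2y_2}=\Lambda(x)H(y_1,y_2).
$$
\end{theo}

\begin{remarks}
a) For $k=1$ only the ratio $\sigma_n/|\rho_n|$ affects the type of the limit. Hence Theorem \ref{T2} holds with the classical constraint $\sigma_n^2=1-\rho_n^2$.

b) In the proof of Theorem \ref{T3} we have $\rho_{j,n}\to1/\sqrt2$, and the two noise vectors are proportional. Adding independent $N(0,n^{-2})$ noise to the entries of one of them makes the covariance non-singular and does not change the limit.

c) For any $k$, Theorem \ref{T1} applies to each pair $(\zeta_1,\zeta^{(n)}_{j+1})$. We do not classify the joint limits for $k\ge2$.
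\end{remarks}

\section{Discussions}

We first describe informally why there are at most two factors. Put
$$
R=\sqrt{\zeta_1},\qquad Q(r)=-\ln\pk{R>r},\qquad \tau_n=\sigma_n/|\rho_n|.
$$
On the logarithmic scale, reaching a level $b$ from $R\approx r$ costs $Q(r)+(b-r)^2/(2\tau_n^2)$. At the level of the sample maximum, the parabola
$$
r\mapsto\ln n-(b-r)^2/(2\tau_n^2)
$$
therefore touches the graph of $Q$ from below. Each point of contact contributes a Gumbel factor whose scale is the reciprocal of the slope there. A contact that is much steeper than the others appears as censoring.

A parabola has three parameters, and its height $\ln n$ is prescribed. Two contacts can be maintained by tuning $b$ and $\tau_n$, but three contacts determine the height. So each triple of contacts serves only a bounded range of $\ln n$. The proof shows that only $o(\ln x)$ essentially different triples are available below the height $\ln x$.

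This argument compares different sample sizes, and that is unavoidable: Theorem \ref{T1} does not extend to all subsequences.

\begin{prop}\label{P1}
Let $k=1$ and $\rho_n=\sigma_n=1$. There is a $G$ satisfying Assumption A for which, along some infinite set, the limit is
$$
\Lambda(x)\exp\Bigl(-\int_1^2e^{-ty}\mu(dt)\Bigr),
$$
with $\mu$ an absolutely continuous probability measure. This law is of neither type \eqref{famI} nor type \eqref{famII}.
\end{prop}

Theorem \ref{T3} uses a finer scale. The difference of two perturbed risks reveals the conditional law of $R$ inside one short interval of contact. A short interval hardly constrains the curvature of the parabola, so it can serve a long range of $\ln n$.

\section{Applications}

\underline{\bf The H\"usler--Reiss condition}: For $k=1$ and general $w$ this condition reads
\begin{equation}\label{HRc}
\lambda_n:=4v_nw(v_n)^2\sigma_n^2/\rho_n^2\to\lambda\in(0,\infty).
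\end{equation}
Rescale $\rho_n$ and $\sigma_n$ by a common factor so that $4v_nw(v_n)(1-\rho_n)\to\lambda$. Theorem 2.3 of \cite{DHJ} then gives, with $E$ a unit exponential variable independent of $N_1$,
\begin{equation}\label{cond}
w(v_n)\bigl(\zeta_1-v_n,\ \zeta_2^{(n)}-v_n\bigr)\,\Big|\,(\zeta_1>v_n)\ \stackrel d\to\ \bigl(E,\ E+\sqrt\lambda N_1-\lambda/2\bigr).
\end{equation}
We ask whether \eqref{HRc} alone gives the limit $H_\lambda$ for the maxima.

\begin{prop}\label{P2}
Let $k=1$, and let Assumption A and \eqref{HRc} hold.

i) If $w$ has a positive finite limit, then $H_\lambda$ is a limit along $\N$.

ii) Let $G$ be given by \eqref{logW} with $\beta=2$. Then the limit along $\N$ is $H_\lambda$ if $\lambda<\kappa$, and it is $H_\infty$ if $\lambda>\kappa$. If $\lambda=\kappa$, then every $H_{\kappa,c}$ is the limit for some parameters satisfying \eqref{HRc}.
\end{prop}

For scaling functions of chi-square type, the Gumbel limit of the second margin thus need not be assumed. In the generality of \eqref{cond}, however, the conditional limit determines neither the margins nor the dependence of the maxima.

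\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$. With $R$, $Q$ and $\tau_n$ as in Section 3, put
$$
h(r)=2rw(r^2),\qquad u_n=\sqrt{v_n},\qquad h_n=h(u_n),\qquad \eta_n=\tau_nh_n=\sqrt{\lambda_n}.
$$
By standard properties of the Gumbel domain \cite{Res},
\begin{equation}\label{basic}
n\pk{R>u_n+x/h_n}\to e^{-x},\qquad u_nh_n\to\infty,\qquad \pk{R>tr}=o(\pk{R>r})\quad(t>1,\ r\to\infty).
\end{equation}
By rotation invariance, \eqref{model} has the law of $(R^2,\rho_n^2S_n^2)$, where
$$
S_n=|R\vk e_1+\tau_n\vk N|,\qquad \vk e_1=(1,0,\ldots,0).
$$
Let $M_n$ be the maximum of $n$ independent copies of $S_n$, and put $K_\tau(r,b)=\pk{|r\vk e_1+\tau\vk N|>b}$. The first two lemmas are proved in the Appendix.

\begin{lem}\label{Lroot}
The maxima of $(R^2,S_n^2)$ and those of $(R,S_n)$ have the same limits along any $\cN$. If $(M_n-b_n)/a_n$ has a non-degenerate limit along $\cN$, then $b_n/\tau_n\to\infty$ along $\cN$.
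\end{lem}

\begin{lem}\label{Lker}
The function $K_\tau(r,b)$ is non-decreasing in $r\ge0$. For $r\ge0$ and $b\ge2\tau$, with constants depending only on $m$,
\begin{align}
K_\tau(r,b+d)&\le K_\tau(r,b)\exp\Bigl(-\frac d\tau\Bigl(\frac{b-r}\tau-C\Bigr)\Bigr),&& d\ge0,\label{K1}\\
K_\tau(r,b+d)&=K_\tau(r,b)\exp\Bigl(-\frac{d(b-r)^+}{\tau^2}+O\Bigl(\frac{|d|}\tau\Bigr)\Bigr),&& |d|\le\tau.\label{K2}
\end{align}
Moreover, uniformly as $(b-r)/\tau\to\infty$,
\begin{equation}\label{K3}
K_\tau(r,b)\sim\frac{\tau}{b-r}\Bigl(\frac b\tau\Bigr)^{m-1}J\Bigl(\frac{rb}{\tau^2}\Bigr)\exp\Bigl(-\frac{(b-r)^2}{2\tau^2}\Bigr).
\end{equation}
Here $J$ is positive and smooth on $[0,\infty)$, $z^{(m-1)/2}J(z)$ has a positive finite limit as $z\to\infty$, and $z|J'(z)|\le CJ(z)$.
\end{lem}

Suppose that $(M_n-b_n)/a_n$ converges along $\cN$ to a non-degenerate distribution function $F=e^{-\psi}$. Equivalently,
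\begin{equation}\label{psi}
\psi_n(y):=n\pk{S_n>b_n+a_ny}\to\psi(y)\in[0,\infty]
\end{equation}
at the continuity points of $F$. After shifting $b_n$ by a multiple of $a_n$, we may assume that $F$ is continuous at $0$ and $0<F(0)<1$. Let $c_F\in[-\infty,0)$ be the lower endpoint of $F$. The next two lemmas treat weak and strong noise.

\begin{lem}\label{Lweak}
a) If $\eta_n\to\eta<\infty$, then there are $L_n\to\infty$ such that, for all $x,y$,
$$
n\pk{R>u_n+x/h_n\ \text{ or }\ S_n>u_n+y/h_n}=\E\max\bigl(e^{-x},e^{\eta N_1-y}\bigr)+\Omega_n(y)+o(1),
$$
where $\Omega_n(y)=n\pk{R\le u_n-L_n/h_n,\ S_n>u_n+y/h_n}$.

b) Let $H$ be a limit along $\cN$, with second margin $F$ as in \eqref{psi}. If $a_n/\tau_n$ does not tend to $0$ along $\cN$, then $H$ is of the type of some $H_{\lambda,c}$, where $\lambda<\infty$ is a limit point of $(\lambda_n)_{n\in\cN}$.
\end{lem}

\pf a) Fix $L$ and condition on $R>u_n-L/h_n$. Since $\tau_n/u_n\to0$, we have $R+\tau_nN_1\ge u_n/2$ with probability tending to one. On that event,
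$$
0\le h_n(S_n-R-\tau_nN_1)\le\eta_n^2|\vk N|^2/(h_nu_n)\to0.
$$
By \eqref{basic}, the contribution of $\{R>u_n-L/h_n\}$ to the left-hand side of the claim therefore tends to
$$
\int_{-L}^\infty\pk{z>x\ \text{ or }\ z+\eta N_1>y}e^{-z}\,dz.
$$
As $L\to\infty$ this tends to $\E\max(e^{-x},e^{\eta N_1-y})$. If $L_n\to\infty$ slowly enough, the claim follows for all rational $x,y$, and then for all $x,y$ by monotonicity.

b) Pass to a subsequence on which $a_n/\tau_n\ge\eps>0$, and take a continuity point $y>0$ with $\psi(y)>0$. By \eqref{K1}, for large $L$,
$$
\psi_n(y)\le n\pk{R>b_n-L\tau_n}+\psi_n(0)e^{-\eps y(L-C)}.
$$
For a suitable fixed $L$ the first term on the right is thus bounded away from $0$. Hence $b_n\le u_n+L\tau_n+C/h_n$ by \eqref{basic}. As $S_n\ge R+\tau_nN_1$, it follows that
$$
\psi_n(0)\ge n\pk{R>u_n-\eta_n/h_n}\pk{N_1>L+1+C/\eta_n}.
$$
So $\eta_n$ is bounded, and we may assume that $\eta_n\to\eta$. Then $h_n(b_n-u_n)\le y_0$ for some $y_0$, and $\Omega_n(y_0)\le\psi_n(0)$ is bounded.

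For $y<y'$, inequality \eqref{K1} gives
$$
\Omega_n(y')\le\Omega_n(y)\exp\Bigl(-\frac{y'-y}{\eta_n}\Bigl(\frac{L_n+y}{\eta_n}-C\Bigr)\Bigr),
$$
and the exponential factor tends to $0$. Choose a further subsequence on which $\Omega_n$ converges in $[0,\infty]$ at all rationals. There is then $c\in[-\infty,y_0]$ such that $\Omega_n(y)\to\infty$ for $y<c$ and $\Omega_n(y)\to0$ for $y>c$. By a), the maxima have the limit $H_{\eta^2}(x,y-\eta^2/2)\vk 1(y\ge c)$ along this subsequence. Convergence of types, applied in each coordinate, completes the proof. \QED

For strong noise we use the notation
$$
\ell_n=\tau_n^2/a_n,\qquad t_n(r)=(b_n-r)/\ell_n,\qquad f_n(r)=nK_{\tau_n}(r,b_n),\qquad \mu_n(A)=\E\bigl[f_n(R);\,t_n(R)^+\in A\bigr].
$$
The total mass of $\mu_n$ is $\psi_n(0)$. Whenever $a_n/\tau_n\to0$ and $b_n/\tau_n\to\infty$, formula \eqref{K2} gives
\begin{equation}\label{Lap}
\psi_n(y)=(1+o(1))\int e^{-ty}\mu_n(dt),\qquad y\in\R.
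\end{equation}

\begin{lem}\label{Lstrong}
Assume \eqref{psi} and $a_n/\tau_n\to0$ along $\cN$. Then $\mu_n$ converges weakly to a finite non-zero measure $\mu$ on $(0,\infty)$, and $\psi(y)=\int e^{-ty}\mu(dt)$ for $y>c_F$. Moreover, for all $x,y$,
\begin{equation}\label{indep}
n\pk{R>u_n+x/h_n,\ S_n>b_n+a_ny}\to0,
\end{equation}
so that the joint limit is $\Lambda(x)F(y)$.
\end{lem}

\pf Since $\psi_n(0)\to\psi(0)=\psi(0+)\in(0,\infty)$, the continuity theorem for Laplace transforms and \eqref{Lap} give weak convergence on $[0,\infty)$, and the formula for $y\ge0$. Also $\mu(\{0\})=\psi(\infty)=0$. If $c_F<y'<y<0$, then $\int e^{-ty'}\mu_n(dt)$ is bounded. Hence $e^{-ty}$ is uniformly integrable, and the formula holds at $y$.

Next, $\ell_n/\tau_n=\tau_n/a_n\to\infty$, so for each $L>0$
$$
n\pk{R>b_n-L\tau_n}\pk{N_1>L}\le\mu_n([0,L\tau_n/\ell_n])\to0.
$$
For large $n$, the expression in \eqref{indep} is at most
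$$
n\pk{R>b_n-L\tau_n}+n\pk{R>u_n+x/h_n}\pk{|\vk N|>L-1}.
$$
Let $n\to\infty$ and then $L\to\infty$. \QED

\proofof{Theorem \ref{T1}}
Let $H$ be a limit along $\cN$ that is not in the list. All indices below are large elements of $\cN$. By Lemma \ref{Lweak} b) we have $a_n/\tau_n\to0$, so Lemma \ref{Lstrong} applies.

If $\mu$ has one support point, then $H$ is of the type of some $H_{\infty,c}$. If $\mu$ has two support points and $c_F=-\infty$, then $H$ is of type \eqref{famII}. Hence $\mu$ has support points $0<\alpha_1<\alpha_2$, and either it has a third one $\alpha_3>\alpha_2$ or $c_F>-\infty$. Fix $\delta>0$ such that $10\delta<\min(\alpha_1,\alpha_2-\alpha_1)$ and, in the first case, $10\delta<\alpha_3-\alpha_2$. There is $\gamma\ge0$ such that
\begin{equation}\label{three}
\mu_n((\alpha_i-\delta,\alpha_i+\delta))\ge\frac1C\quad(i=1,2),\qquad \int_{t>\alpha_2+9\delta}e^{\gamma t}\mu_n(dt)\ge\frac1C.
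\end{equation}
Indeed, in the first case $\gamma=0$ works. In the second case take $\gamma=1-c_F$. Then $\int e^{\gamma t}\mu_n(dt)\sim\psi_n(c_F-1)\to\infty$, while the integral over $[0,\alpha_2+9\delta]$ stays bounded.

Since $\ell_n/\tau_n\to\infty$, formula \eqref{K3} gives, uniformly in $r\ge0$ with $t_n(r)\ge\delta$,
\begin{equation}\label{fn}
f_n(r)\asymp\frac{n\tau_n}{b_n-r}\Bigl(\frac{b_n^2}{\tau_n^2+rb_n}\Bigr)^{(m-1)/2}\exp\Bigl(-\frac{(b_n-r)^2}{2\tau_n^2}\Bigr).
\end{equation}

\emph{Step 1: the pair $(b_n,\ell_n)$ determines $n$ up to a constant factor.} Put $\eps=\delta/(1+\alpha_2+10\delta)$. Call $n$ and $n'$ \emph{close} if
$$
|b_n-b_{n'}|+|\ell_n-\ell_{n'}|\le\eps\min(\ell_n,\ell_{n'}).
$$
We claim that large close indices satisfy $|\ln(n/n')|\le C$.

By symmetry assume $\nu:=\ln(\tau_n/\tau_{n'})\ge0$. Write $t=t_n(r)$ and $t'=t_{n'}(r)$. Closeness gives $|t-t'|\le\eps(1+\min(|t|,|t'|))$. Consequently:
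\begin{itemize}
\item $|t'-\alpha_i|<\delta$ implies $|t-\alpha_i|\le2\delta$;
\item $t'>\alpha_2+9\delta$ implies $t\ge\alpha_2+8\delta$;
\item $t\ge\alpha_1-2\delta$ implies $t'\ge\delta$ and $t\asymp t'$.
\end{itemize}
The last statement applies at $r=0$, by \eqref{three} and $R\ge0$, and it shows that $b_n\asymp b_{n'}$.

Define a polynomial $\Delta$ of degree at most two by
$$
\Delta(t_n(r))=\ln\frac n{n'}-\frac{(b_n-r)^2}{2\tau_n^2}+\frac{(b_{n'}-r)^2}{2\tau_{n'}^2},\qquad r\in\R.
$$
Its quadratic coefficient is
\begin{equation}\label{lead}
\Delta_2=\frac{\ell_n^2}{2\tau_n^2}(e^{2\nu}-1)\ge\nu\frac{\ell_n^2}{\tau_n^2}.
\end{equation}
The ratio $(\tau_n^2+rb_n)/(\tau_{n'}^2+rb_{n'})$ lies between $e^{2\nu}$ and $b_n/b_{n'}$. Hence \eqref{fn} yields
\begin{equation}\label{ratio}
\Bigl|\ln\frac{f_n(r)}{f_{n'}(r)}-\Delta(t_n(r))\Bigr|\le C(1+\nu)\qquad\text{if } r\ge0,\ t_n(r)\ge\alpha_1-2\delta.
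\end{equation}

For $i=1,2$, integrate $f_n$ and $f_{n'}$ against the law of $R$ over the interval $\{r\ge0:|t_n(r)-\alpha_i|\le2\delta\}$. By \eqref{three} and the boundedness of $\psi_n(0)$, both integrals lie between two positive constants. By the mean value theorem, $f_n/f_{n'}\asymp1$ at some point of the interval. So \eqref{ratio} gives points $z_1,z_2$ with
$$
|z_i-\alpha_i|\le2\delta,\qquad|\Delta(z_i)|\le C(1+\nu).
$$
Over the set $\{r\ge0:t_{n'}(r)>\alpha_2+9\delta\}$, the integral of $f_n$ is at most $C$ and that of $e^{\gamma t_{n'}}f_{n'}$ is at least $1/C$. Thus $f_n\le Ce^{\gamma t_{n'}}f_{n'}$ at some point of this set. This gives a point $z_3$ with
$$
z_3\ge\alpha_2+8\delta,\qquad\Delta(z_3)\le C(1+\nu+z_3).
$$
The points $z_1<z_2<z_3$ are $6\delta$-separated, and $(z_3-z_1)(z_3-z_2)\ge z_3/C$. Lagrange interpolation therefore gives
$$
\Delta_2=\sum_{i=1}^3\frac{\Delta(z_i)}{\prod_{j\ne i}(z_i-z_j)}\le C(1+\nu).
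$$
As $\ell_n/\tau_n\to\infty$, comparison with \eqref{lead} forces $\nu\le1$. Then $\Delta_2$, $\Delta(z_1)$ and $\Delta(z_2)$ are bounded in absolute value, so $|\Delta|\le C$ on $[-1,1]$. The claim follows from
$$
\Delta(t_n(b_{n'}))\le\ln(n/n')\le\Delta(0),\qquad |t_n(b_{n'})|\le\eps.
$$

\emph{Step 2: $Q$ has a large increment near each contact.} Fix $i\in\{1,2\}$ and put
$$
r^-=\bigl(b_n-(\alpha_i+\delta)\ell_n\bigr)^+,\qquad r^0=b_n-(\alpha_i-2\delta)\ell_n,\qquad r^+=r^0+\delta\ell_n.
$$
By \eqref{three} we have $b_n>(\alpha_i-\delta)\ell_n$, so $r^0\ge\delta\ell_n$ and $r^+\le2r^0$. Hence \eqref{fn} gives $f_n(r^+)/f_n(r^0)\to\infty$. Since $f_n$ is non-decreasing,
$$
f_n(r^0)e^{-Q(r^-)}\ge\mu_n((\alpha_i-\delta,\alpha_i+\delta))\ge1/C,\qquad f_n(r^+)e^{-Q(r^+)}\le\psi_n(0)\le C.
$$
Together with $f_n\le n$, this shows that
\begin{equation}\label{incr}
Q(r^+)-Q(r^-)\to\infty,\qquad Q(r^-)\le\ln n+C.
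\end{equation}

Fix $L\ge1$. From now on the constants $C$ depend on neither $L$ nor $x$. By continuity choose $q_l$ with $Q(q_l)=lL$ for $l\ge1$, and let
$$
\mathcal P=\{q_l:\ lL\le\ln x+C+L\}.
$$
By \eqref{incr} there is $n_0=n_0(L)$ with the following property. For each $n\in\cN\cap[n_0,x]$, the set $\mathcal P$ contains points $p,p'$ with $|t_n(p)-\alpha_1|\le3\delta$ and $|t_n(p')-\alpha_2|\le3\delta$. In particular,
\begin{equation}\label{pair}
|p-p'|\asymp\ell_n,\qquad|b_n-p|\le C\ell_n.
\end{equation}

\emph{Step 3: counting.} The pairs of a finite set occupy only linearly many locations and scales. This is the idea of the well-separated pair decomposition \cite{CK}, and we prove what we need using the farthest-point ordering of \cite{Gon}.

Enumerate $\mathcal P$ as $p_1,p_2,\ldots$ so that each $p_j$, $j\ge2$, has maximal distance from $\{p_1,\ldots,p_{j-1}\}$. Call this distance $d_j$. Given distinct $p,p'\in\mathcal P$, put $D=|p-p'|$, and let $j$ be the first index for which both $p$ and $p'$ are within $D/3$ of $\{p_1,\ldots,p_j\}$. Then $j\ge2$. One of $p,p'$ is within $D/3$ of $p_j$ and farther than $D/3$ from all earlier points. The other is within $D/3$ of an earlier point. Hence
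$$
D/3<d_j\le5D/3,\qquad |p_j-p|\le4D/3.
$$

By \eqref{pair}, we can thus assign to each $n\in\cN\cap[n_0,x]$ an index $j$ such that
$$
\bigl((b_n-p_j)/d_j,\ \ell_n/d_j\bigr)\in[-C,C]\times[1/C,C].
$$
Cut this rectangle into boundedly many cells with sides at most $\eps/(2C)$. Two sample sizes with the same $j$ and the same cell are close. By Step 1, each such class lies in an interval $[n,Cn]$, so its sum of reciprocals is at most $C$. There are at most $C\,\#\mathcal P$ classes. Therefore
$$
\limsup_{x\to\infty}\frac1{\ln x}\sum_{n\in\cN,\ n\le x}\frac1n\le\frac CL .
$$
Since $L$ is arbitrary, \eqref{dens} follows. \QED

\proofof{Theorem \ref{T2}}
Put $p=2\theta/(1+\theta)$ in case i), and $p=\theta=0$ in case ii). In both cases Assumption A holds with $h=Q'$. The function $h$ is regularly varying with index $p-1$, and $rh(r)/Q(r)\to p$. Write $u=u_n$ and take
$$
\tau_n=z_nu/\sqrt{2\ln n},\qquad z_n\to z>0.
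$$

We use the limit set of the sample cloud, as in \cite{DMR}. With the convention $0^0=0$, let
$$
\vk Z_n=\bigl(R/u,\ \vk N/\sqrt{2\ln n}\bigr),\qquad \mathcal D=\{(x,\vk y)\in[0,1]\times\R^m:\ x^p+|\vk y|^2\le1\}.
$$
The set $\mathcal D$ is compact. We have $\pk{R>xu}=n^{-x^p+o(1)}$ for $x\ge0$. By \eqref{basic}, $\pk{xu<R\le x'u}\sim\pk{R>xu}$ for $x<x'$, and $n\pk{R>xu}$ tends to $\infty$ for $x<1$ and to $0$ for $x>1$. Combining these facts with Gaussian tail estimates on small boxes gives, for $A\subset[0,\infty)\times\R^m$,
\begin{equation}\label{cloud}
n\pk{\vk Z_n\in A}\to\begin{cases}\infty&\text{if $A$ is relatively open and meets $\mathcal D$},\\ 0&\text{if $A$ is closed and disjoint from $\mathcal D$}.\end{cases}
\end{equation}

The maximum of $|x\vk e_1+z\vk y|$ over the section of $\mathcal D$ at $x$ is
$$
V_z(x)=x+z\sqrt{1-x^p}.
$$
Maximising $V_z$ is a form of Nagaev's competition between a Gaussian deviation and a big jump \cite{Nag}. Let $x_*=(1-\theta^2)^{1/p}$, with $x_*=1$ if $p=0$, and let $z_*=x_*/(1-\theta)$. For $x\in(0,1]$, the difference $V_z(x)-V_z(0)$ has the sign of
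$$
\frac x{1-\sqrt{1-x^p}}-z.
$$
The fraction increases strictly on $(0,x_*]$, decreases strictly on $[x_*,1]$, and equals $z_*$ at $x_*$. For $p=0$ this is clear. For $p>0$, substitute $s=\sqrt{1-x^p}$: the logarithmic derivative of $(1-s^2)^{1/p}/(1-s)$ has the sign of $\theta-s$.

Let $B=\{R\le x_*u/2\}$, and define $b_n'$ and $b_n$ by
$$
n\pk{B,\ S_n>b_n'}=1,\qquad n\pk{B^c,\ S_n>b_n}=1.
$$
Both depend continuously on $z_n$. For $z$ near $z_*$, \eqref{cloud} gives $b_n'/u\to z$ and $b_n/u\to\max_{[x_*/2,1]}V_z$. So the limit of $(b_n'-b_n)/u$ has the sign of $z-z_*$. Put $a_n=1/h(x_*u)=o(u)$, and let $c\in\R$. By the intermediate value theorem we can choose $z_n\to z_*$ such that, for large $n$,
$$
b_n'=b_n+ca_n.
$$

Now $|x\vk e_1+z_*\vk y|$ attains its maximum $z_*$ on $\mathcal D$ only at points with $x=0$ and at $(x_*,\theta\vk e_1)$. Fix a small $\eps>0$ and consider any levels $s_n\sim z_*u$. By \eqref{cloud}, at a cost of $o(1/n)$ in probability, we may restrict $B\cap\{S_n>s_n\}$ to $\{R\le\eps u\}$, and $B^c\cap\{S_n>s_n\}$ to $\{|\vk N/\sqrt{2\ln n}-\theta\vk e_1|\le\eps\}$.

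For the first event put $a_n'=\tau_n^2/(z_*u)=o(\tau_n)$. By \eqref{K2}, uniformly in $r\le\eps u$, moving the level from $b_n'$ to $b_n'+a_n'y$ multiplies $K_{\tau_n}$ by $\exp(-y+O(\eps)+o(1))$. Letting $\eps\to0$, we get
\begin{equation}\label{g1}
n\pk{B,\ S_n>b_n'+a_n'y}\to e^{-y},\qquad y\in\R.
\end{equation}
Under the restriction on $\vk N$, the second event equals $\{R>r(s_n)\}$, where
$$
r(s)=\Bigl(s^2-\tau_n^2\sum_{i\ge2}N_i^2\Bigr)^{1/2}-\tau_nN_1.
$$
Here $r(s_n)/u=x_*+O(\eps)+o(1)$ and $r'(s_n)=1+O(\eps)$. Regular variation of $h$ gives $Q(r(b_n+a_ny))-Q(r(b_n))=y+O(\eps)+o(1)$, uniformly in such $\vk N$. Hence
\begin{equation}\label{g2}
n\pk{B^c,\ S_n>b_n+a_ny}\to e^{-y},\qquad y\in\R.
\end{equation}

Since $\ln n=Q(u)$,
$$
\frac{a_n'}{a_n}\sim\frac{z_*uh(x_*u)}{2Q(u)}\to\frac{pz_*x_*^{p-1}}2=\theta,\qquad \frac{\tau_n^2}{a_n^2}\sim\frac{z_*^2u^2h(x_*u)^2}{2Q(u)}.
$$
By \eqref{g1} and \eqref{g2}, $(M_n-b_n)/a_n$ has the limit $\Lambda(y)\Lambda((y-c)/\theta)$ in case i), and $\Lambda(y)\vk 1(y\ge c)$ in case ii).

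In case i), $\tau_n/a_n\to\infty$. In case ii), $\tau_n^2/a_n^2=\lambda_n\sim\frac14\kappa\beta^2(\ln u)^{\beta-2}\to\lambda$. If $\tau_n/a_n\to\infty$, Lemma \ref{Lstrong} gives the asserted joint limit. Otherwise the normalised pairs are tight, and by Lemma \ref{Lweak} b) each subsequential limit is of the type of some $H_{\lambda,c'}$. Its margins identify it as $H_{\lambda,c}$.

Finally, the parameters of different rows can be chosen separately. A diagonal argument with $c\to-\infty$ therefore gives $H_{\lambda,-\infty}$. \QED

\proofof{Corollary \ref{C1}}
By Lemmas \ref{Lweak} and \ref{Lstrong}, any limit is of the type of some $H_{\lambda,c}$ or of $\Lambda(x)F(y)$. A Gumbel second margin forces $c=-\infty$ in the first case and gives the type of $H_\infty$ in the second. The converse is clear. \QED

\proofof{Theorem \ref{T3}}
\emph{Step 1: the distribution.} Let $\pi_0,\pi_1,\ldots$ be positive Lipschitz probability densities on $[0,1]$, equal to $1$ at both endpoints, whose laws are weakly dense among all laws on $[0,1]$. Put $x_j=j^{9/8}$ and $\omega_j=x_{j+1}-x_j$ for $j\ge0$.

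If $j$ is an odd multiple of $2^i$ and the Lipschitz constant of $\ln\pi_i$ is at most $\ln\ln(j+3)$, set $\phi(r)=\pi_i((r-x_j)/\omega_j)$ on $[x_j,x_{j+1}]$. On the remaining intervals set $\phi=1$. Then $\phi$ is continuous and $\phi(r)\le C\ln(r+3)$. Let $\Pi$ be the piecewise linear interpolation of $r^2$ at the points $x_j$, and let $R$ have the density
$$
g(r)=C_0\,\phi(r)\exp\bigl(r^2/2-\Pi(r)\bigr),\qquad r\ge0.
$$
The function $\ln g$ is locally Lipschitz with derivative $-r(1+o(1))$. Hence $\pk{R>r}\sim g(r)/r$ and $Q(r)\sim r^2/2$, and Assumption A holds with $h(r)=r$, that is, with $w\equiv1/2$.

\emph{Step 2: the choice of $\tau_n$.} Fix $i$ and $\kappa>0$; constants may depend on them. The large indices $j$ whose interval carries $\pi_i$ have bounded gaps. So for each large $n$ we can choose such a $j$ with
$$
\bar x^2=\ln n+O(\bar x\omega),\qquad\text{where }\ \bar x=(x_j+x_{j+1})/2,\quad\omega=\omega_j\asymp\bar x^{1/9}.
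$$
Write $I=[x_j,x_{j+1}]$ and $Y(r)=(r-x_j)/\omega$. Since $Q(3\bar x/2)\sim\frac98\ln n$, the event $\{R>3\bar x/2\}$ has probability $o(1/n)$.

Let $|\tau^2-1|\le A\omega/\bar x$, with a constant $A$ to be chosen, and put $b=(1+\tau^2)\bar x$. The function $D(r)=\Pi(r)-2\bar xr+x_jx_{j+1}$ vanishes on $I$. Outside $I$, the bound $\Pi(r)\ge r^2$ gives
$$
D(r)\ge(r-\bar x)^2-\omega^2/4\ge\omega\,\mathrm{dist}(r,I).
$$
Expanding the squares, we find
$$
\Pi(r)-\frac{r^2}2+\frac{(b-r)^2}{2\tau^2}=\frac{(1+\tau^2)\bar x^2}2+\frac{\omega^2}4+\widetilde D(r),\qquad \widetilde D(r)=D(r)+\frac{\tau^{-2}-1}2(r-\bar x)^2.
$$
Because $\omega^3/\bar x\to0$, we have $\widetilde D=o(1)$ on $I$ and $\widetilde D(r)\ge\frac12\omega\,\mathrm{dist}(r,I)-o(1)$ outside $I$.

By \eqref{K3}, for $0\le r\le3\bar x/2$,
$$
g(r)K_\tau(r,b)=\Gamma\,\varrho(r)\phi(r)e^{-\widetilde D(r)},\qquad \ln\Gamma=-\tfrac12(1+\tau^2)\bar x^2+O(\omega^2).
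$$
Here $\Gamma$ does not depend on $r$. The factor $\varrho$ tends to $1$ uniformly on $I$, is bounded on $[\bar x/2,3\bar x/2]$, and is $O(\bar x^{m-1})$ on $[0,\bar x/2]$. Consequently, uniformly in $\tau$, for every continuous $f$ with $|f(s)|\le Ce^{C|s|}$,
\begin{equation}\label{post}
\frac1{\Gamma\omega}\int_0^{3\bar x/2}f(Y(r))g(r)K_\tau(r,b)\,dr\to\int_0^1f(s)\pi_i(s)\,ds.
\end{equation}
Moreover, $\ln(n\Gamma\omega)=-\frac12(\tau^2-1)\bar x^2+O(\bar x\omega)$, with a constant independent of $A$ for large $n$. For large $A$, the intermediate value theorem therefore gives $\tau=\tau_n$ such that $n\int_0^{3\bar x/2}g(r)K_\tau(r,b)\,dr=1$. Then $n\Gamma\omega\to1$.

\emph{Step 3: the joint limit.} Put $a=1/\bar x$ and $z(r)=\min(y_1,y_2-\kappa Y(r))$. On $[0,3\bar x/2]$ we have $a|z(r)|\to0$ uniformly. By \eqref{K2}, the ratio $K_\tau(r,b+az(r))/K_\tau(r,b)$ is at most $Ce^{C|Y(r)|}$ there, and it equals $e^{-z(r)}+o(1)$ on $I$. So \eqref{post} gives
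\begin{equation}\label{joint}
n\pk{S_n>b+ay_1\ \text{ or }\ S_n>b+a(y_2-\kappa Y(R))}\to\int_0^1\max\bigl(e^{-y_1},e^{\kappa s-y_2}\bigr)\pi_i(s)\,ds.
\end{equation}
Now let
$$
\delta=\kappa a/\omega,\qquad S_n'=|(1+\delta)R\vk e_1+\tau_n\vk N|,\qquad s_n=b+\delta x_j+ay_2.
$$
By the triangle inequality,
$$
\{S_n'>s_n\}\subset\{S_n>s_n-\delta R\}=\{S_n>b+a(y_2-\kappa Y(R))\}.
$$
Given $R=r\le3\bar x/2$, these two events have the probabilities $K_\tau((1+\delta)r,s_n)$ and $K_\tau(r,s_n-\delta r)$. The difference of the two arguments is the same in both, and $\delta\to0$. By \eqref{K3} and $z|J'(z)|\le CJ(z)$, the ratio of the probabilities tends to $1$ uniformly. Hence the second event in \eqref{joint} may be replaced by $\{S_n'>s_n\}$.

Let $U$ have density $\pi_i$, and put $b'=b+\delta x_j+a\ln\E e^{\kappa U}$. We have shown that the maxima of $((S_n-b)/a,(S_n'-b')/a)$ converge to
\begin{equation}\label{Hik}
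\exp\Bigl(-\E\max\bigl(e^{-y_1},\ e^{\kappa U-y_2}/\E e^{\kappa U}\bigr)\Bigr).
\end{equation}
By \eqref{indep}, applied to $S_n$ and to $S_n'/(1+\delta)$, this pair of maxima is asymptotically independent of the maximum of $R$. The risks
$$
\zeta_2^{(n)}=v_n(S_n/b)^2,\qquad\zeta_3^{(n)}=v_n(S_n'/b')^2
$$
have the form \eqref{modelk} with $\vk X=R\vk e_1$. Since $v_n\sim2\bar x^2$ and $b\sim b'\sim2\bar x$, we have $v_n(1+ay/b)^2=v_n+2y+o(1)$, and likewise for $b'$. This proves the theorem for the laws \eqref{Hik}.

\emph{Step 4: density.} By the spectral representation \cite[Chapter 5]{Res}, every bivariate max-stable $H$ with margins $\Lambda$ satisfies
$$
-\ln H(y_1,y_2)=\int_{[0,1]}\max\bigl(se^{-y_1},(1-s)e^{-y_2}\bigr)\,\varsigma(ds),\qquad\int s\,\varsigma(ds)=\int(1-s)\,\varsigma(ds)=1.
$$
Contracting $[0,1]$ slightly towards $1/2$ preserves the two constraints. So $H$ is a weak limit of such laws with $\varsigma$ compactly supported in $(0,1)$. For these, $-\ln H=\E\max(e^{-y_1},e^{Z-y_2})$, where $Z=\ln((1-s)/s)$ under the probability measure $s\,\varsigma(ds)$. The variable $Z$ is bounded and $\E e^Z=1$. Hence the laws \eqref{Hik} are dense, and a diagonal argument completes the proof. \QED

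\proofof{Proposition \ref{P1}}
Let $\Pi$ now interpolate $r^2$ linearly at $0,1,2,4,8,\ldots$. Put
$$
\widetilde\Pi(r)=\int_0^1\Pi(r+s)\,ds,\qquad q(r)=\widetilde\Pi(r)-r^2/2,
$$
and let $R$ have density proportional to $e^{-q}$. For large $r$ we have $q'(r)\asymp r$ and $q''(r)=O(r)$ almost everywhere. So $(1/q')'\to0$, and Assumption A holds with $h=q'$.

Take $x=2^j$, $b=3x$ and $S=|R\vk e_1+\vk N|$. The convex function
$$
q(r)+(b-r)^2/2=\widetilde\Pi(r)-br+b^2/2
$$
equals a constant $\Phi_j$ on $[x,2x-1]$. Its slope is at most $-3x/2$ for $r\le x-1$ and at least $3x$ for $r\ge2x$. In particular, $\pk{R>5x/2}\le C\exp(-\Phi_j-x^2)$.

Apply \eqref{K3} on $[0,5x/2]$. It shows that $\pk{S>b}=\exp(-\Phi_j+O(\ln x))$. It also shows that, given $S>b$, the variable $(b-R)/x$ converges in law as $j\to\infty$ to the probability measure $\mu$ on $[1,2]$ with density proportional to $t^{-1}(3-t)^{-(m-1)/2}$.

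Take $n=\lfloor1/\pk{S>b}\rfloor$, $b_n=b$ and $a_n=1/x$. Then $\mu_n\to\mu$, and all $\mu_n$ are supported in $[0,3]$. So \eqref{Lap} and \eqref{indep} give the stated limit. By uniqueness of Laplace transforms it is not in the list. \QED

\proofof{Proposition \ref{P2}}
i) The function $1-G(\ln t)$ is regularly varying in $t$. Potter's bounds thus give $1-G(v-s)\le Ce^{Cs}(1-G(v))$ for all $s,v\ge0$. As $h_n\asymp u_n$, it follows that $n\pk{R>u_n-z/h_n}\le Ce^{Cz}$ for all $z\ge0$. Since $S_n\le R+\tau_n|\vk N|$,
$$
\Omega_n(y)\le C\,\E\bigl[e^{C(\eta_n|\vk N|-y)};\ \eta_n|\vk N|\ge L_n+y\bigr]\to0.
$$
Lemma \ref{Lweak} a) now gives the claim.

ii) We are in the setting of the proof of Theorem \ref{T2}, with $p=0$ and $z=\sqrt{\lambda/\kappa}$. The assertion for $z=1$ was proved there.

If $z>1$, then $V_z$ has its only maximum at $x=0$. By \eqref{cloud}, $b_n'\sim zu$, and $B^c$ is negligible at such levels. The proof of \eqref{g1}, with $z$ in place of $z_*$, gives a Gumbel limit with scale $a_n'=o(\tau_n)$. Lemma \ref{Lstrong} yields $H_\infty$.

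If $z<1$, the only maximum is at $x=1$. Then $b_n\sim u$, and $B$ is negligible at such levels. The proof of \eqref{g2} gives a Gumbel limit with scale $1/h_n$. Tightness and Lemma \ref{Lweak} b) yield $H_\lambda$. \QED

\section{Appendix}

\proofof{Lemma \ref{Lroot}}
Write $S=|R\vk e_1+\tau\vk N|$. We first show that, for each integer $l\ge1$,
\begin{equation}\label{rapid}
\pk{S>(1+3/l)t}=o(\pk{S>t})\qquad\text{as } t\to\infty,\ t/\tau\to\infty.
\end{equation}
With $d=t/l$, the left-hand side is at most
$$
\pk{R\ge(l+1)d}+\sum_{j=0}^l\pk{R\ge jd}\pk{\tau|\vk N|>(l+2-j)d}.
$$
On the other hand, $\pk{S>t}\ge\pk{R\ge jd}\pk{\tau N_1>(l-j)d}$ for $0\le j\le l$. Since $d/\tau\to\infty$, each term of the sum is negligible compared with the corresponding lower bound. The first term is negligible by \eqref{basic} and the lower bound for $j=l$. This proves \eqref{rapid}.

Let $s_n$ solve $n\pk{S_n>s_n}=1$. The lower bounds for $j=l$ and $j=0$ show that $s_n\to\infty$ and $s_n/\tau_n\to\infty$. By \eqref{rapid}, $M_n/s_n\to1$ in probability, so
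$$
M_n^2-s_n^2=2s_n(M_n-s_n)(1+o_{\mathbb P}(1)).
$$
Also $\pk{M_n\le s_n}\to e^{-1}$. Hence any normalisation that makes $M_n$ tight keeps $s_n$ bounded, and the same holds for $M_n^2$ and $s_n^2$. It follows that a convergent normalisation of one of $M_n$, $M_n^2$ differs by $o_{\mathbb P}(1)$ from an increasing affine function of the other. The same argument applies to $R$, which proves the first claim.

If $(M_n-b_n)/a_n$ has a non-degenerate limit, then $s_n-b_n=O(a_n)$. Moreover $a_n=o(s_n)$, since otherwise $(M_n-s_n)/a_n\to0$ in probability along a subsequence. Thus $b_n\sim s_n$, and the second claim follows. \QED

\proofof{Lemma \ref{Lker}}
By scaling, assume $\tau=1$. Monotonicity in $r$ follows by conditioning on $N_2,\ldots,N_m$. In polar coordinates, the density of $|r\vk e_1+\vk N|$ is
$$
f(b)=b^{m-1}J(rb)e^{-(b-r)^2/2},\qquad J(z)=\frac{2^{1-m/2}}{\Gamma(m/2)}\,\E e^{-z(1-O_1)},
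$$
where $\vk O$ is uniform on the unit sphere of $\R^m$. The density of $1-O_1$ is asymptotic to a positive multiple of $x^{(m-3)/2}$ as $x\downarrow0$. Hence $z^{(m-1)/2}J(z)$ and $-z^{(m+1)/2}J'(z)$ have positive finite limits, which gives the assertions about $J$.

It follows that $|(\ln f)'(b)+b-r|\le C$ for $b\ge1$. So $K_1(r,b)/f(b)$ lies between the values at $y=b-r\pm C$ of the Mills ratio $\int_0^\infty e^{-yx-x^2/2}\,dx$. The reciprocal of the Mills ratio lies in $[y^+,y^++1]$ for every real $y$. Therefore
$$
-\frac{\partial}{\partial b}\ln K_1(r,b)=\frac{f(b)}{K_1(r,b)}=(b-r)^++O(1),\qquad r\ge0,\ b\ge1.
$$
This gives \eqref{K3}, and integration in $b$ gives \eqref{K1} and \eqref{K2}. \QED

\end{document}
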